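# Score matching is minimax optimal for polynomial exponential families

Claude

*Autonomous unpublished manuscript*

## Abstract

Pabbaraju et al. (2023) studied the exponential family of degree-$d$ polynomials in $n$ variables with coefficients bounded by $B$. They showed that score matching and maximum likelihood both have asymptotic variance at most $(nB)^{O(d^3)}$, and that likelihood oracles are NP-hard to implement when $d=7$. We determine the exact rate. For every fixed odd $d\ge3$ and all small $\epsilon$, the number of samples needed to estimate the parameters within Euclidean distance $\epsilon$ is
$$\Theta\big(n^{d^3-2d+2}\,B^{d^2+d-2}/\epsilon^2\big).$$
Ordinary score matching attains this bound non-asymptotically, so in the worst case it loses only a constant factor against any estimator. We also show that, for every odd $d\ge3$, computing the maximum likelihood estimator to inverse-polynomial accuracy is NP-hard under randomized reductions. This holds for all algorithms, and on independent samples from the model itself.

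## 1 Introduction

An energy-based model specifies a density only up to a normalizing constant. The likelihood depends on that constant, which is a high-dimensional integral. Score matching (Hyvärinen, 2005) avoids the integral by fitting the gradient of the log-density. The price can be an exponential loss of statistical efficiency (Koehler et al., 2022).

Pabbaraju et al. (2023) found a natural family on which the loss is at most polynomial and the likelihood is hard to evaluate. Their work leaves two questions open. Is a polynomial loss really incurred, in the limit or at finite sample sizes? And is the maximum likelihood estimator (MLE) itself hard to compute on the data that the statistical guarantees concern, namely samples from the model? We show that the worst-case loss is only a constant factor, and that the MLE is hard to compute on such data.

Fix an odd integer $d\ge3$ and a bound $B\ge1$. The family $\mathcal P_{n,d,B}$ consists of the densities $p_\theta(x)\propto h(x)\exp\langle\theta,T(x)\rangle$ on $\mathbb R^n$, where:

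1. $T(x)\in\mathbb R^{M-1}$ lists the monomials of degrees $1,\dots,d$, with $M=\binom{n+d}{d}$;
2. $h(x)=\exp(-\sum_i x_i^{d+1})$;
3. $\theta$ ranges over $\Theta_B=\{\theta:\|\theta\|_\infty\le B\}$.

Write $\hat{\mathbb E}$ for the average over $N$ independent samples from $p_{\theta^*}$. The estimator $\hat\theta_{\rm MLE}$ maximizes, and $\hat\theta_{\rm SM}$ minimizes, the respective objective
$$L_{\rm MLE}(\theta)=\hat{\mathbb E}\log p_\theta(x),\qquad L_{\rm SM}(\theta)=\hat{\mathbb E}\Big[\Delta\log p_\theta(x)+\tfrac12\|\nabla\log p_\theta(x)\|^2\Big]$$
over $\mathbb R^{M-1}$. The second objective is quadratic, so $\hat\theta_{\rm SM}$ is found by solving one linear system. We denote the two asymptotic covariances by $\Gamma_{\rm MLE}$ and $\Gamma_{\rm SM}$. Positive constants $c,C$, and those hidden by $\lesssim,\gtrsim,\asymp$, depend only on $d$.

**Theorem 1.1 (Informal, hardness of the MLE).** *Fix $\gamma\in(0,1]$, let $B=n^\gamma$, and let $N$ be any sufficiently large fixed power of $n$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm approximates $\hat\theta_{\rm MLE}$ within $N^{-1-\gamma}$ from $N$ independent samples of an arbitrary member of $\mathcal P_{n,d,B}$.*

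The reduction builds a distribution with one easy mode and one hidden mode for each solution of an NP-hard problem. The hidden modes have total mass about $1/(100N)$, so a sample can be simulated without finding them. The MLE matches moments exactly, and therefore reveals whether they exist.

The statistical results are expressed through
$$\Lambda=n^{d-1}\big(Bn^{d-1}\big)^{(d-1)(d+2)}=n^{d^3-2d+1}B^{d^2+d-2}.$$

**Theorem 1.2 (Efficiency of MLE, and a lower bound for all estimators).** *The suprema over $\Theta_B$ of $\|\Gamma_{\rm MLE}\|_{\rm op}$ and $\operatorname{Tr}\Gamma_{\rm MLE}$ are $\asymp\Lambda$ and $\asymp n\Lambda$, respectively. If $0<\epsilon\le cB$ and $N\le cn\Lambda/\epsilon^2$, then for every estimator $\hat\theta$ there is a $\theta^*\in\Theta_B$ with $\Pr(\|\hat\theta-\theta^*\|>\epsilon)\ge1/2$.*

The upper bound rests on a Markov–Bernstein inequality for polynomials under $p_\theta$. The lower bound uses a mean-field distribution concentrated in a narrow well far from the origin.

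**Theorem 1.3 (Optimality of score matching).** *The suprema over $\Theta_B$ of $\|\Gamma_{\rm SM}\|_{\rm op}$ and $\operatorname{Tr}\Gamma_{\rm SM}$ are also $\asymp\Lambda$ and $\asymp n\Lambda$. For every $\theta^*\in\Theta_B$, $\epsilon\in(0,B]$ and $\delta\in(0,1)$,*
$$N\ge\frac{Cn\Lambda}{\delta\epsilon^2}\quad\Longrightarrow\quad\Pr\big(\|\hat\theta_{\rm SM}-\theta^*\|\le\epsilon\big)\ge1-\delta.$$

At constant confidence, Theorems 1.2 and 1.3 match in $n$, $B$ and $\epsilon$ simultaneously, with no logarithmic factors. The key point is that the same Markov–Bernstein argument controls both the curvature of the score matching loss and the noise in its gradient.

### 1.1 Discussion and related work

**Asymptotic bounds:** Pabbaraju et al. (2023) bound both covariances by $(nB)^{O(d^3)}$. For $d=3$, their explicit bound on $\|\Gamma_{\rm MLE}\|_{\rm op}$ has order $n^{123}B^{24}(n+B)^6$. Their bound for score matching uses the restricted Poincaré framework of Koehler et al. (2022) and contains the fourth power of this quantity. The true worst-case order is $n^{22}B^{10}$ for both estimators. Theorem 1.2 also shows that an exponent of $n$ cubic in $d$ is unavoidable.

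**Finite-sample bounds:** The closest subsequent work is by Smedira et al. (2026). They assume a tail condition and an $\ell_1$ bound on the coefficients involving each variable. They show that a constrained, node-wise form of score matching recovers the coefficients of monomials with maximal support, and all coefficients of a multilinear model. Their sample bounds are polynomial in $n$ and scale as $\epsilon^{-4}$ for coefficient error $\epsilon$. Our Theorem 5.1 needs only an $\ell_1$ bound of the same kind, recovers every coefficient without multilinearity, and scales as $\epsilon^{-2}$. Their structure-learning results allow base measures other than $h$, which we do not treat.

**Hardness of maximum likelihood:** Pabbaraju et al. rule out oracles for $L_{\rm MLE}$ and its gradient at worst-case parameters, for $d=7$ and $B\gtrsim n^2\log n$. Their result tolerates large oracle errors, but does not exclude other ways of finding the MLE. For discrete models, Bresler et al. (2014) and Montanari (2015) show that recovering parameters from moments is hard. In Theorem 1.1 the algorithm receives a full sample from the model, so the reduction must be able to generate one. We borrow from Pabbaraju et al. the encoding of Boolean variables by double wells.

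**Markov–Bernstein inequalities:** For Gaussian measure, Lemma 4.3 is a classical consequence of the Hermite expansion. Eskenazis and Ivanisvili (2018) prove dimension-free $L^p$ versions, and Kosov (2026) treats product measures. Our measures need not be products or log-concave. We derive the inequality from the standard integrated Bochner identity (see Bakry et al., 2014).

## 2 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a tensor. Monomials $x^\alpha$ are indexed by multi-indices $\alpha$. Set $f_w=\langle w,T\rangle$ and $V_\theta=\sum_ix_i^{d+1}-f_\theta$, so that $p_\theta\propto e^{-V_\theta}$. When $\theta$ is clear, we write $V=V_\theta$ and take expectations and $L^q$ norms under $p_\theta$.

Call $R\ge1$ a *scale* for $\theta$ if
$$R^{d+1}\ge\log n\qquad\text{and}\qquad\max_i\sum_{\alpha:\alpha_i>0}|\theta_\alpha|\le dR.$$
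At most $dn^{d-1}$ monomials involve a given variable, so $R=Bn^{d-1}$ is a scale for every $\theta\in\Theta_B$. Given a scale, put
$$\rho(x)=\max(R,\|x\|_\infty),\qquad\lambda=R^{d-1},\qquad\kappa=(n\lambda R^2)^{d-1},\qquad\Lambda=\kappa\lambda.$$
For $R=Bn^{d-1}$, this is the $\Lambda$ of the introduction.

**Smoothness and moments:** Termwise differentiation gives, for each $i$,
$$\sum_j|\partial_{ij}V|\lesssim\rho^{d-1},\qquad\sum_{j,k}|\partial_{ijk}V|\lesssim\rho^{d-2}.\tag{1}$$
The operator norm of a symmetric matrix is at most its largest absolute row sum, so $\|\nabla^2V\|_{\rm op}\lesssim\rho^{d-1}$. The next lemma is proved in Appendix B.

**Lemma 2.1.** *If $R$ is a scale for $\theta$, then $\|\rho\|_{L^q}\lesssim R+q^{1/(d+1)}$ for all $q\ge1$. For $0\le k\le2d^2$ and $t>0$,*
$$\mathbb E\big[\rho^k\mathbf 1\{\rho>t\}\big]\le(CR)^k(CR/t)^{R^{d+1}}.$$

**Integration by parts:** For a polynomial vector field $u$, let $Du=\langle\nabla V,u\rangle-\operatorname{div}u$. Since $p_\theta$ decays faster than any polynomial, every polynomial $g$ satisfies
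$$\mathbb E[g\,Du]=\mathbb E\langle\nabla g,u\rangle.\tag{2}$$
In particular, $\mathbb E\,Du=0$. We have $\partial_iDu=D(\partial_iu)+(\nabla^2V\,u)_i$, so two applications of (2) give the Bochner identity
$$\mathbb E(Du)^2=\mathbb E\sum_{i,j}\partial_iu_j\,\partial_ju_i+\mathbb E[u^\top\nabla^2V\,u].\tag{3}$$

**Asymptotic covariances:** Let $\mathcal I(\theta)=\operatorname{Cov}_{p_\theta}(T)$ be the Fisher information. Classical theory gives $\Gamma_{\rm MLE}=\mathcal I(\theta^*)^{-1}$ (van der Vaart, 1998, Chapter 4). Let $J(x)$ be the Jacobian of $T$, and define
$$A=\mathbb E[JJ^\top],\qquad\psi_\alpha=D\nabla x^\alpha,\qquad\Sigma=\mathbb E[\psi\psi^\top].$$
Then $\mathbb E\psi=0$, and
$$w^\top\mathcal Iw=\operatorname{Var}f_w,\qquad w^\top Aw=\mathbb E\|\nabla f_w\|^2,\qquad w^\top\Sigma w=\mathbb E(D\nabla f_w)^2.\tag{4}$$
Both $\mathcal I$ and $A$ are positive definite, because $p_\theta$ has full support.

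The quadratic $L_{\rm SM}$ has Hessian $\hat A=\hat{\mathbb E}[JJ^\top]$, and its gradient at $\theta^*$ is $-\hat{\mathbb E}\psi$. Whenever $\hat A$ is invertible,
$$\hat\theta_{\rm SM}-\theta^*=\hat A^{-1}\hat{\mathbb E}\psi.\tag{5}$$
The law of large numbers and the central limit theorem show that $\sqrt N(\hat\theta_{\rm SM}-\theta^*)$ converges to a centered Gaussian with covariance $\Gamma_{\rm SM}=A^{-1}\Sigma A^{-1}$.

## 3 Hardness of Computing the Maximum Likelihood Estimator

This section proves the formal version of Theorem 1.1. Samples are presented by their binary expansions, of which an efficient algorithm reads polynomially many digits.

**Theorem 3.1.** *Fix an odd $d\ge3$, a number $\gamma\in(0,1]$, and an integer $K$ sufficiently large in terms of $d$ and $\gamma$. Set $B=n^\gamma$ and $N=n^K$. Suppose a randomized polynomial-time algorithm has the following guarantee for all large $n$ and all $\theta^*\in\Theta_B$: given $N$ independent samples from $p_{\theta^*}$, with probability at least $2/3$ it outputs $\tilde\theta$ with*
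$$\|\tilde\theta-\hat\theta_{\rm MLE}\|\le N^{-1-\gamma}.$$
*Then $\mathsf{NP}=\mathsf{RP}$.*

We reduce from Exact Cover, which is NP-complete (Karp, 1972). An instance consists of nonempty sets $S_1,\dots,S_{\ell-1}\subseteq U$, and asks whether some subcollection partitions $U$. By repeating sets, we may assume that $\ell$ is large and $|U|\le\ell$. Let $m\le2^\ell$ be the number of solutions, and put
$$\Phi(b)=\sum_{u\in U}\Big(b_\ell-\sum_{j<\ell:\,u\in S_j}b_j\Big)^2.$$
On $\{0,1\}^\ell$, this polynomial vanishes at $0$ and at exactly $m$ other points, all with $b_\ell=1$. At the remaining points it is at least $1$.

**Definition 3.2.** Set $a=\ell^6$ and $n=a^{d\lceil1/\gamma\rceil}$. For $x\in\mathbb R^n$ and $i\le\ell$, let $b_i(x)=(1+x_i/a)/2$. Given $\tau\in\{0,\dots,\ell\}$, let $G(b)=\ell^2\Phi(b)+\tau b_\ell^2$. Define a product density $\nu$ and a rational parameter $\theta^*$ by
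$$\nu(x)\propto h(x)\exp\Big(\frac{d+1}2a^{d-1}\sum_{i\le\ell}x_i^2\Big),\qquad p_{\theta^*}(x)\propto\nu(x)e^{-G(b(x))}.$$

**Additional notation.** For $b\in\{0,1\}^\ell$, define the box
$$Q_b=\{x:\ |x_i-a(2b_i-1)|\le1\text{ for }i\le\ell,\quad|x_i|\le a\text{ for }i>\ell\}.$$
Let $Q^+$ be the union of the $m$ boxes corresponding to solutions, and let $Q^-=\mathbb R^n\setminus(Q_0\cup Q^+)$. Let $\mathcal B$ be the closed ball of radius $2N^{-1/3}$ about $\theta^*$.

In this section, $o(\cdot)$ refers to $\ell\to\infty$, uniformly in the instance, in $\tau$, and in $\theta\in\mathcal B$. Exponents in $n^{O(1)}$ depend only on $d$. Both $n$ and $N$ are polynomial in $\ell$.

The following lemma is proved in Appendix A.

**Lemma 3.3.** *We have $\mathcal B\subseteq\Theta_B$. For every $\theta\in\mathcal B$:*

*(a) $p_\theta(Q^+)=(1+o(1))\,me^{-\tau}p_\theta(Q_0)$ and $p_\theta(Q^-)\le e^{-\ell}$.*

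*(b) If $\theta$ is rational of polynomial bit length, then polynomially many digits of a sample from $p_\theta(\cdot\mid Q_0)$ can be generated in polynomial time, with total variation error at most $e^{-\ell}$.*

Call $\tau$ *good* if either $m=0$, or $m\ge1$ and $\tau=\lceil\log(100Nm)\rceil$. For large $\ell$ the latter value is at most $\ell$, so a good $\tau$ exists. Write $\mu(\theta)=\mathbb E_{p_\theta}[x_\ell\mid Q_0]$. Hidden modes create a gap between this conditional mean and the true mean.

**Lemma 3.4.** *Let $\tau$ be good and $\theta\in\mathcal B$. Then $\mathbb E_{p_\theta}x_\ell-\mu(\theta)$ is $o(1/N)$ if $m=0$, and at least $2/N$ if $m\ge1$.*

*Proof.* The difference equals
$$\mathbb E[(x_\ell-\mu(\theta))\mathbf 1_{Q^+}]+\mathbb E[(x_\ell-\mu(\theta))\mathbf 1_{Q^-}].$$
By Cauchy–Schwarz and Lemmas 2.1 and 3.3, the second term has magnitude at most $n^{O(1)}e^{-\ell/2}=o(1/N)$. The first term vanishes if $m=0$. Otherwise $1/(100eN)\le me^{-\tau}\le1/(100N)$, so $p_\theta(Q^+)\ge1/(300N)$. On $Q^+$ we have $x_\ell-\mu(\theta)\ge2a-2$, so the first term is at least $3/N$ for large $\ell$. ∎

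**Lemma 3.5.** *With probability $1-o(1)$ over $N$ samples from $p_{\theta^*}$, the MLE exists, lies within $N^{-1/3}$ of $\theta^*$, and satisfies $\mathbb E_{p_{\hat\theta_{\rm MLE}}}x_\ell=\hat{\mathbb E}x_\ell$.*

*Proof.* The Hessian of $L_{\rm MLE}$ is $-\mathcal I(\theta)$. Thus $L_{\rm MLE}$ is strictly concave, and by Theorem 4.1 below it is $(c/\Lambda)$-strongly concave on $\mathcal B$, where $\Lambda=n^{O(1)}$.

Its gradient at $\theta^*$ is $\hat{\mathbb E}T-\mathbb ET$, whose mean squared norm is at most $n^{O(1)}/N$ by Lemma 2.1. For large $K$, the norm is therefore less than $cN^{-1/3}/(2\Lambda)$ with probability $1-o(1)$. On that event, $L_{\rm MLE}$ is smaller everywhere on the sphere of radius $N^{-1/3}$ about $\theta^*$ than at $\theta^*$. Its global maximum is then attained inside the sphere, where the vanishing gradient gives the moment identity. ∎

**Proof of Theorem 3.1.** For a given $\tau$, run the following test.

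1. Draw $N$ samples from $p_{\theta^*}(\cdot\mid Q_0)$, and run the assumed algorithm to obtain $\tilde\theta$. Reject if $\tilde\theta\notin\mathcal B$.
2. Let $\tilde\mu$ be the average of $x_\ell$ over $N^3$ fresh samples from $p_{\tilde\theta}(\cdot\mid Q_0)$.
3. Accept if and only if $\hat{\mathbb E}x_\ell-\tilde\mu>1/N$, where $\hat{\mathbb E}$ refers to the samples of step 1.

By Lemma 3.3(b), the test runs in polynomial time, with total sampling error $o(1)$ and rounding error $o(1/N)$ in the averages.

Suppose $\tau$ is good. By Lemma 3.3(a), the data in step 1 are within total variation distance $Np_{\theta^*}(Q_0^c)\le0.01+o(1)$ of a true sample from $p_{\theta^*}$. Hence, with probability at least $2/3-0.01-o(1)\ge0.6$, the following all hold:

- the conclusion of Lemma 3.5;
- $\|\tilde\theta-\hat\theta_{\rm MLE}\|\le N^{-1-\gamma}$, and consequently $\tilde\theta\in\mathcal B$;
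- $|\tilde\mu-\mu(\tilde\theta)|\le N^{-5/4}$, by Chebyshev's inequality.

The gradient $\nabla\mu(\theta)=\operatorname{Cov}_{p_\theta}(x_\ell,T\mid Q_0)$ has norm at most $n^{O(1)}$. For large $K$, it follows that $|\mu(\tilde\theta)-\mu(\hat\theta_{\rm MLE})|\le n^{O(1)}N^{-1-\gamma}=o(1/N)$. Therefore
$$\hat{\mathbb E}x_\ell-\tilde\mu=\mathbb E_{p_{\hat\theta_{\rm MLE}}}x_\ell-\mu(\hat\theta_{\rm MLE})+o(1/N).$$
By Lemma 3.4, on this event the test accepts exactly when $m\ge1$.

If $m=0$, every $\tau$ is good and is accepted with probability at most $0.4$. If $m\ge1$, some $\tau$ is accepted with probability at least $0.6$. Repeating the test and taking a majority vote for each $\tau$ places Exact Cover in $\mathsf{BPP}$. Finally, $\mathsf{NP}\subseteq\mathsf{BPP}$ implies $\mathsf{NP}=\mathsf{RP}$ (Ko, 1982). ∎

The reduction knows $\theta^*$, so the theorem remains true if the algorithm is also told the true parameter.

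## 4 Statistical Efficiency of Maximum Likelihood

Theorem 1.2 is the combination of the following two results.

**Theorem 4.1.** *If $R$ is a scale for $\theta$, then $\|\mathcal I(\theta)^{-1}\|_{\rm op}\lesssim\Lambda$ and $\operatorname{Tr}\mathcal I(\theta)^{-1}\lesssim n\Lambda$.*

**Theorem 4.2.** *Let $R=Bn^{d-1}$. There is a $\theta_0\in\Theta_B$ for which $\mathcal I(\theta_0)^{-1}$ has at least $n$ eigenvalues $\gtrsim\Lambda$. If $0<\epsilon\le cB$ and $N\le cn\Lambda/\epsilon^2$, then every estimator has error greater than $\epsilon$ with probability at least $1/2$ at some $\theta^*\in\Theta_B$.*

### 4.1 The upper bound

Fix $\theta$ and a scale $R$. We first show that an averaged upper bound on the Hessian controls the derivatives of polynomials, with no loss in the dimension.

**Lemma 4.3 (Markov–Bernstein inequality).** *Suppose $\beta\ge1$ satisfies*
$$\mathbb E[u^\top\nabla^2V\,u]\le\beta\,\mathbb E\|u\|^2\tag{6}$$
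*for all polynomial vector fields $u$ of degree at most $d-1$. Then every polynomial $g$ of degree at most $k\le d$ satisfies*
$$\mathbb E(D\nabla g)^2\le k\beta\,\mathbb E\|\nabla g\|^2,\qquad\mathbb E\|\nabla g\|^2\le k\beta\operatorname{Var}g.$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. The second inequality for the polynomials $\partial_ig$ gives
$$\mathbb E\|\nabla^2g\|_F^2\le(k-1)\beta\,\mathbb E\|\nabla g\|^2.$$
Inserting this and (6) into (3), with $u=\nabla g$, proves the first inequality for $g$. By (2) and Cauchy–Schwarz,
$$\mathbb E\|\nabla g\|^2=\mathbb E[(g-\mathbb Eg)D\nabla g]\le\big(\operatorname{Var}g\cdot k\beta\,\mathbb E\|\nabla g\|^2\big)^{1/2},$$
which proves the second. ∎

Applying the lemma repeatedly to partial derivatives yields
$$\mathbb E\|\nabla^jg\|_F^2\le(d\beta)^j\,\mathbb Eg^2.\tag{7}$$
This turns an $L^2$ bound into a pointwise bound.

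**Lemma 4.4.** *Under (6), every polynomial $g$ of degree at most $k\le d$ and every $y\in\mathbb R^n$ satisfy*
$$g(y)^2\lesssim\big(n\beta\rho(y)^2\big)^k\,\mathbb Eg^2.$$

*Proof.* Expand $g(y)$ in a Taylor series about $x\sim p_\theta$, and take expectations. Cauchy–Schwarz gives
$$|g(y)|\le\sum_{j=0}^k\big(\mathbb E\|\nabla^jg(x)\|_F^2\big)^{1/2}\big(\mathbb E\|y-x\|^{2j}\big)^{1/2}.$$
Since $\|y-x\|\le\sqrt n(\rho(y)+\rho(x))$, Lemma 2.1 gives $\mathbb E\|y-x\|^{2j}\lesssim(n\rho(y)^2)^j$. Now apply (7). ∎

The Hessian of $V$ is unbounded, so (6) still has to be established. We do this by applying Lemma 4.4 with the unknown constant and then solving for that constant.

**Lemma 4.5.** *Every polynomial $g$ of degree at most $d-1$ satisfies $\mathbb E[\rho^{2d-2}g^2]\lesssim R^{2d-2}\,\mathbb Eg^2$. Moreover, (6) holds with $\beta=C\lambda$.*

*Proof.* Define $s$ by
$$s^{2d-2}=\max\big\{\mathbb E[\rho^{2d-2}g^2]:\ \deg g\le d-1,\ \mathbb Eg^2=1\big\}.$$
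The maximum exists because the space is finite-dimensional, and $s\ge R\ge1$. Cauchy–Schwarz gives $\mathbb E[\rho^{d-1}g^2]\le s^{d-1}\mathbb Eg^2$ whenever $\deg g\le d-1$. By (1), condition (6) therefore holds with $\beta=Cs^{d-1}$. It remains to prove $s\lesssim R$.

Let $g$ attain the maximum, and put $k=(d-1)(d+3)\le2d^2$. On the set $\{\rho>s/2\}$ we have $\beta\lesssim\rho^{d-1}$, so Lemma 4.4 gives
$$\rho^{2d-2}g^2\lesssim\rho^{2d-2}(n\rho^{d+1})^{d-1}=n^{d-1}\rho^k.$$
The complement of this set contributes at most $(s/2)^{2d-2}$ to the maximum. With $q=R^{d+1}$, Lemma 2.1 now yields
$$\tfrac12\le s^{2d-2}-(s/2)^{2d-2}\le Cn^{d-1}R^k(CR/s)^q.$$
Take $q$-th roots. Since $q\ge1$, $n^{1/q}\le e$ and $R^{1/q}\le e$, we obtain $s\lesssim R$. ∎

By (4) and Lemmas 4.3 and 4.5,
$$A\preceq C\lambda\,\mathcal I,\qquad\Sigma\preceq C\lambda\,A.\tag{8}$$
Both estimators are thus controlled by $A^{-1}$.

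**Lemma 4.6.** *We have $\|A^{-1}\|_{\rm op}\lesssim\kappa$ and $\operatorname{Tr}A^{-1}\lesssim n\kappa$.*

*Proof.* If $|\alpha|=j\ge1$, then $\partial^\alpha f_w$ has degree at most $d-j$ and takes the value $\alpha!\,w_\alpha$ at the origin. Apply Lemma 4.4 to each such derivative at $y=0$, and then apply (7) to each $\partial_if_w$. This gives
$$\sum_{|\alpha|=j}w_\alpha^2\lesssim(n\lambda R^2)^{d-j}\,\mathbb E\|\nabla^jf_w\|_F^2\lesssim(n\lambda R^2)^{d-j}\lambda^{j-1}\,w^\top Aw\le\kappa n^{1-j}\,w^\top Aw.$$
Summing over $j$ proves the first claim. The same inequality shows that
$$(A^{-1})_{\alpha\alpha}=\max_{w\ne0}\frac{w_\alpha^2}{w^\top Aw}\lesssim\kappa n^{1-|\alpha|}.$$
There are at most $n^j$ monomials of degree $j$, which proves the second claim. ∎

**Proof of Theorem 4.1.** By (8), $\mathcal I^{-1}\preceq C\lambda A^{-1}$. Apply Lemma 4.6 and recall that $\Lambda=\kappa\lambda$. ∎

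### 4.2 The lower bound

In this subsection $R=Bn^{d-1}$, so $n\le R\le\lambda$. Define $\theta_0$, $r$, $z$ and $\mathbf e$ by
$$f_{\theta_0}(x)=\frac{B}{2\,d!}\Big(\sum_ix_i\Big)^d,\qquad r=\frac d{d+1}\cdot\frac R{2\,d!},\qquad z=r\mathbf 1,\qquad\mathbf e=\frac{\mathbf 1}{\sqrt n}.$$
Then $\|\theta_0\|_\infty\le B/2$ and $r\asymp R$. We perturb $\theta_0$ by polynomials that vanish to order $d$ at $z$. For $v\in\mathbb R^n$, let
$$g_v(x)=\langle v,x-z\rangle\langle\mathbf e,x-z\rangle^{d-1},$$
and let $w(v)$ be its vector of nonconstant coefficients. Put $\sigma=(\sqrt nR)^{d-1}$, so that $\sigma^2\lambda^d=\Lambda$.

**Lemma 4.7.** *The map $v\mapsto w(v)$ is linear, and $\|w(v)\|\asymp\sigma\|v\|$. In particular, its image $W$ has dimension $n$.*

*Proof.* Linearity is clear. The degree-one coefficients form the vector
$$\nabla g_v(0)=(\sqrt nr)^{d-1}\big(v+(d-1)\langle v,\mathbf e\rangle\mathbf e\big),$$
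whose norm is at least $(\sqrt nr)^{d-1}\|v\|$. For $1\le j\le d$, the degree-$j$ coefficients have norm at most $\|\nabla^jg_v(0)\|_F$. By the product rule, this is $\lesssim\|v\|\|z\|^{d-j}\le\sigma\|v\|$. ∎

Next we show that small perturbations in $W$ leave a steep global minimum at $z$.

**Lemma 4.8.** *There are $c_0,c_1>0$, depending only on $d$, with the following property. If $w\in W$ and $\|w\|\le c_0B$, then $\theta=\theta_0+w$ lies in $\Theta_B$ and*
$$V_\theta(z+y)-V_\theta(z)\ge c_1\lambda\|y\|^2\qquad\text{for all }y\in\mathbb R^n.$$

*Proof.* Taking $c_0\le1/2$ ensures that $\theta\in\Theta_B$. Define
$$F(s,t)=\big[s^{d+1}-t^{d+1}-(d+1)t^d(s-t)\big]+\Big[t^{d+1}-\frac{d+1}dt^d+\frac1d\Big].$$
With $\bar x=\frac1n\sum_ix_i$, direct substitution gives
$$V_{\theta_0}(x)-V_{\theta_0}(z)=r^{d+1}\sum_iF(x_i/r,\bar x/r).$$

By strict convexity of $s^{d+1}$, the first bracket is nonnegative and vanishes only when $s=t$. The second has derivative $(d+1)t^{d-1}(t-1)$, so it is nonnegative and vanishes only at $t=1$. Thus $F>0$ away from $(1,1)$. At $(1,1)$, the quadratic part of $F$ is
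$$\tfrac{d(d+1)}2(s-t)^2+\tfrac{d+1}2(t-1)^2,$$
which is positive definite in $(s-1,t-1)$. The top-degree part of $F$ is the first bracket plus $t^{d+1}$, which is positive away from the origin. These facts control $F$ near $(1,1)$ and near infinity, and compactness handles the rest, giving $F(s,t)\gtrsim(s-1)^2+(s-1)^{d+1}$. Hence
$$V_{\theta_0}(z+y)-V_{\theta_0}(z)\gtrsim\Psi(y):=\sum_i\big(\lambda y_i^2+y_i^{d+1}\big).$$

Write $w=w(v)$, so that $\|v\|\le Cc_0B/\sigma\le Cc_0B$. Using $R|t|^d\le\lambda t^2+t^{d+1}$ and $Bn^{d/2-1}\le R$, we get
$$|g_v(z+y)|\le\|v\|\|y\|^d\le\|v\|\,n^{d/2-1}\sum_i|y_i|^d\le Cc_0\Psi(y).$$
Up to an additive constant, $V_\theta=V_{\theta_0}-g_v$, and $g_v(z)=0$. The claim follows for small $c_0$. ∎

**Lemma 4.9.** *For every $\theta$ as in Lemma 4.8 and every $w'\in W$, we have $w'^\top\mathcal I(\theta)w'\lesssim\|w'\|^2/\Lambda$.*

*Proof.* Let $x\sim p_\theta$ and $y=x-z$. Lemma 4.8 implies $\nabla V(z)=0$ and $H:=\nabla^2V(z)\succeq2c_1\lambda I$.

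We first bound $\|y\|$. On the cube $\|y\|_\infty\le\lambda^{-1/2}$, (1) gives $V(z+y)-V(z)\le C\lambda\|y\|^2\le Cn$. Thus
$$\int e^{-(V(z+y)-V(z))}\,dy\ge\lambda^{-n/2}e^{-Cn}.$$
Together with Lemma 4.8 and a Gaussian integral, this gives $\mathbb E\exp(c_1\lambda\|y\|^2/2)\le e^{Cn}$. Consequently, $\|y\|$ has $L^{2d^2}$ norm $\lesssim\sqrt{n/\lambda}$.

Let $\mathcal E(y)=\nabla V(z+y)-Hy$. By (1), $\|\mathcal E(y)\|\lesssim(R+\|y\|)^{d-2}\|y\|^2$. Its $L^{2d}$ norm is therefore
$$\lesssim R^{d-2}n/\lambda+(n/\lambda)^{d/2}\lesssim1.$$

We now bound each one-dimensional marginal. Fix a unit vector $\zeta$, and put $S=\langle\zeta,y\rangle$ and $t=\|S\|_{L^{2d}}$. The identity $\mathbb E\,Du=0$, for $u=S^{2d-1}H^{-1}\zeta$, reads
$$\mathbb ES^{2d}=(2d-1)\,\zeta^\top H^{-1}\zeta\;\mathbb ES^{2d-2}-\mathbb E\big[S^{2d-1}\langle H^{-1}\zeta,\mathcal E(y)\rangle\big].$$
Hölder's inequality gives $t^2\lesssim(1+t)/\lambda$. Since $\lambda\ge1$, it follows that $t\lesssim\lambda^{-1/2}$.

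Finally, write $w'=w(v)$. Hölder's inequality and Lemma 4.7 give
$$w'^\top\mathcal I(\theta)w'\le\mathbb Eg_v^2\lesssim\frac{\|v\|^2}{\lambda^d}\lesssim\frac{\|w'\|^2}{\sigma^2\lambda^d}=\frac{\|w'\|^2}{\Lambda}.\qquad∎$$

**Proof of Theorem 4.2.** The eigenvalue claim follows from Lemma 4.9 at $\theta_0$ and the Courant–Fischer theorem.

For the second claim, assume $48\epsilon\le c_0B$. Choose a maximal $3\epsilon$-separated subset $\mathcal W$ of the ball of radius $48\epsilon$ in $W$. Comparing volumes gives $|\mathcal W|\ge16^n$. For $w\in\mathcal W$, Lemma 4.9 gives
$$\mathrm{KL}(p_{\theta_0+w}\,\|\,p_{\theta_0})=\int_0^1t\,w^\top\mathcal I(\theta_0+tw)\,w\,dt\lesssim\epsilon^2/\Lambda.$$
Draw $w$ uniformly from $\mathcal W$, and then draw $N$ samples from $p_{\theta_0+w}$. The mutual information between $w$ and the samples is at most $CN\epsilon^2/\Lambda$, which is at most $n\log2$ when $c$ is small. By Fano's inequality, any rule for identifying $w$ fails with probability at least
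$$1-\frac{n\log2+\log2}{n\log16}\ge\frac12.$$
An estimate within $\epsilon$ of $\theta_0+w$ identifies $w$, so the claim follows. ∎

## 5 Statistical Efficiency of Score Matching

We prove the upper bounds of Theorem 1.3 for an arbitrary scale. They therefore improve when the coefficients involving each variable have small $\ell_1$ norm.

**Theorem 5.1.** *Let $R$ be a scale for $\theta^*$.*

*(a) We have $\Gamma_{\rm MLE}\preceq\Gamma_{\rm SM}$, $\|\Gamma_{\rm SM}\|_{\rm op}\lesssim\Lambda$ and $\operatorname{Tr}\Gamma_{\rm SM}\lesssim n\Lambda$.*

*(b) If $\delta\in(0,1)$ and $N\ge Cn^{2d-1}\kappa/\delta$, then with probability at least $1-\delta$,*
$$\|\hat\theta_{\rm SM}-\theta^*\|^2\lesssim\frac{n\Lambda}{\delta N}=\frac{n^dR^{(d-1)(d+2)}}{\delta N}.$$

The remaining ingredient is concentration of the empirical Hessian. Let $\hat Y=A^{-1/2}\hat AA^{-1/2}$.

**Lemma 5.2.** *We have $\mathbb E\|\hat Y-I\|_F^2\lesssim\kappa n^d/N$.*

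*Proof.* The matrix $\hat Y$ is an average of $N$ independent copies of $Y=A^{-1/2}JJ^\top A^{-1/2}$, which has mean $I$. It suffices to show that $\mathbb E\|Y\|_F^2\lesssim\kappa n^d$.

Applying Lemma 4.4 to each $\partial_if_w$ gives $\|\nabla f_w(x)\|^2\lesssim(n\lambda\rho(x)^2)^{d-1}w^\top Aw$. Equivalently, $\|Y\|_{\rm op}\lesssim\kappa(\rho/R)^{2d-2}$. The trace of $Y$ is a sum of squares of polynomials of degree at most $d-1$, so Lemma 4.5 gives
$$\mathbb E\|Y\|_F^2\le\mathbb E\big[\|Y\|_{\rm op}\operatorname{Tr}Y\big]\lesssim\kappa\,\mathbb E\operatorname{Tr}Y=\kappa(M-1)\lesssim\kappa n^d.\qquad∎$$

**Proof of Theorem 5.1.** (a) By (2), the cross-covariance of $T$ and $\psi$ is $A$. Taking a Schur complement in their joint covariance gives $\Sigma\succeq A\mathcal I^{-1}A$, that is, $\Gamma_{\rm SM}\succeq\Gamma_{\rm MLE}$. By (8), $\Gamma_{\rm SM}\preceq C\lambda A^{-1}$. Lemma 4.6 then gives both upper bounds.

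(b) Put $\xi=A^{-1/2}\hat{\mathbb E}\psi$. By (8) and part (a),
$$\mathbb E\|\xi\|^2=\frac{\operatorname{Tr}(A^{-1}\Sigma)}N\lesssim\frac{\lambda n^d}N,\qquad\mathbb E\|A^{-1/2}\xi\|^2=\frac{\operatorname{Tr}\Gamma_{\rm SM}}N\lesssim\frac{n\Lambda}N.$$
Apply Markov's inequality to these two quantities and to the one in Lemma 5.2. By the assumption on $N$, with probability at least $1-\delta$ we have
$$\|\xi\|^2\lesssim\frac{\lambda n^d}{\delta N},\qquad\|A^{-1/2}\xi\|^2\lesssim\frac{n\Lambda}{\delta N},\qquad\|\hat Y-I\|_{\rm op}^2\le\frac1{4n^{d-1}}.$$
On this event, $\hat Y$ is invertible and $\|\hat Y^{-1}\|_{\rm op}\le2$. Equation (5) becomes
$$\hat\theta_{\rm SM}-\theta^*=A^{-1/2}\xi+A^{-1/2}\hat Y^{-1}(I-\hat Y)\xi.$$
The first term is already bounded. By Lemma 4.6, the squared norm of the second is
$$\lesssim\kappa\cdot n^{1-d}\cdot\frac{\lambda n^d}{\delta N}=\frac{n\Lambda}{\delta N}.\qquad∎$$

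**Proof of Theorem 1.3.** Take $R=Bn^{d-1}$. The covariance claims follow from Theorems 5.1(a) and 4.2. Since $d\ge3$ and $\epsilon\le B$,
$$\frac{n\Lambda}{\epsilon^2}\ge\frac{n\kappa\lambda}{B^2}=\kappa B^{d-3}n^{(d-1)^2+1}\ge\kappa n^{2d-1}.$$
For large $C$, the condition $N\ge Cn\Lambda/(\delta\epsilon^2)$ therefore implies the hypothesis of Theorem 5.1(b) and makes its bound at most $\epsilon^2$. ∎

## 6 Conclusion

For each fixed odd $d\ge3$, we have determined the minimax sample complexity of $\mathcal P_{n,d,B}$ up to a constant factor. Score matching attains it with one linear solve, while accurately computing the MLE is intractable even on well-specified data, unless $\mathsf{NP}=\mathsf{RP}$.

The optimality statement compares worst cases over $\Theta_B$. It does not say that the two estimators have comparable variance at every parameter, and we have not optimized the dependence on $d$ or $\delta$. The hardness result concerns accuracy finer than the statistical error, as it must, since score matching already approximates the MLE to that order. Whether hardness persists at accuracy $N^{-t}$ for $1/2\le t\le1$ remains open.

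## A Technical Details for Section 3

**Proof of Lemma 3.3.** The nonconstant coefficients of $G(b(x))$ are $O(\ell^4/a)=o(1)$. For large $\ell$,
$$\|\theta^*\|_\infty\le\tfrac{d+1}2a^{d-1}+1\le a^d/2\le B/2,$$
and hence $\mathcal B\subseteq\Theta_B$.

*Masses under $\nu$.* Each of the first $\ell$ coordinates has the even potential $\phi(t)=t^{d+1}-\frac{d+1}2a^{d-1}t^2$, with
$$\phi'(t)=(d+1)t(t^{d-1}-a^{d-1}).$$
This potential decreases on $[0,a]$ and increases on $[a,\infty)$. Moreover, $|\phi'|\ge a^2$ on $[a-1,a-\frac12]$ and on $[a+\frac12,\infty)$. Comparing with the mass of $[a-\frac12,a]$ and $[a,a+\frac12]$, we find that $\big||x_i|-a\big|>1$ has probability $O(ae^{-a^2/2})\le e^{-a}$.

Each remaining coordinate leaves $[-a,a]$ with probability at most $e^{-a}$. The complement of all the boxes thus has $\nu$-mass at most $ne^{-a}$. By symmetry, all boxes have the same mass $(1-o(1))2^{-\ell}$.

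*Masses under $p_{\theta^*}$.* For $x\in Q_b$, each linear form in $\Phi$ differs at $b(x)$ from its value at $b$ by at most $\ell/(2a)$. That value has magnitude at most $\ell$. Therefore
$$|G(b(x))-G(b)|=O(\ell^5/a)=o(1)\qquad\text{on }Q_b.\tag{9}$$
It follows that $p_{\theta^*}(Q^+)=(1+o(1))me^{-\tau}p_{\theta^*}(Q_0)$. The box $Q_0$ alone shows that $\mathbb E_\nu e^{-G(b(x))}\ge2^{-\ell-1}$. Since $G\ge0$ everywhere, and $G(b)\ge\ell^2$ at Boolean points with $\Phi(b)\ne0$,
$$p_{\theta^*}(Q^-)\le2^{\ell+1}\big(ne^{-a}+e^{1-\ell^2}\big)\le e^{-2\ell}.$$

*Masses under $p_\theta$.* Let $R=Bn^{d-1}$ and $\mathcal C=[-CR,CR]^n$, with $C$ large. This cube contains every box. By Lemma 2.1, $p_\theta(\mathcal C^c)\le e^{-2\ell}$ for all $\theta\in\mathcal B$. On $\mathcal C$, for large $K$,
$$|\langle\theta-\theta^*,T(x)\rangle|\le n^{O(1)}N^{-1/3}=o(1).$$
Both distributions give $\mathcal C$ mass $1-o(1)$, so
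$$p_\theta(x)=(1+o(1))\,p_{\theta^*}(x)\qquad\text{uniformly on }\mathcal C.\tag{10}$$
This transfers the estimate for $Q^+$ to $p_\theta$, and gives $p_\theta(Q^-)\le3e^{-2\ell}\le e^{-\ell}$. Part (a) follows.

*Sampling.* The law $\nu(\cdot\mid Q_0)$ is a product of one-dimensional laws on intervals of polynomial length. Each log-density has a known maximizer and a polynomially bounded derivative. Rejection sampling from the uniform law on each interval therefore has inverse-polynomial acceptance probability.

Let $x^0$ be the center of $Q_0$. Accept a proposal $x\sim\nu(\cdot\mid Q_0)$ with probability
$$\frac12\cdot\frac{p_\theta(x)/\nu(x)}{p_\theta(x^0)/\nu(x^0)}.$$
The normalizing constants cancel, and by (9) and (10) this probability is $\frac12+o(1)$. The accepted point has law $p_\theta(\cdot\mid Q_0)$.

Every rejection step compares a uniform variable with an explicit function whose Lipschitz constant is polynomially bounded. Polynomially many digits decide the comparison, except with exponentially small probability. Capping the number of rounds at a large polynomial also causes exponentially small error. Taking both polynomials large enough proves (b). ∎

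## B Moment bounds

**Proof of Lemma 2.1.** First let $q\ge d+1$ be an even integer. Let $t=\max_i\|x_i\|_{L^q}$, and choose $i$ attaining the maximum. Integration by parts gives
$$(d+1)\,\mathbb Ex_i^q=(q-d)\,\mathbb Ex_i^{q-d-1}+\mathbb E\big[x_i^{q-d}\,\partial_if_\theta\big].$$
The polynomial $\partial_if_\theta$ has degree at most $d-1$, and its coefficients have $\ell_1$ norm at most $d^2R$. If $t\ge1$, Hölder's inequality yields
$$(d+1)t^q\le q\,t^{q-d-1}+d^2R\,t^{q-1}.$$
This is impossible when both $t>q^{1/(d+1)}$ and $t>dR$. In all cases, then, $t\le\max(q^{1/(d+1)},dR)$.

For general $q\ge1$, let $q'$ be the least even integer that is at least $\max(q,d+1,R^{d+1})$. Since $n^{1/q'}\le e$,
$$\|\rho\|_{L^q}\le R+n^{1/q'}\max_i\|x_i\|_{L^{q'}}\lesssim R+q^{1/(d+1)}.$$
For the tail bound, take $q=R^{d+1}$. For any $t>0$ and $0\le k\le2d^2$,
$$\mathbb E[\rho^k\mathbf 1\{\rho>t\}]\le t^{-q}\,\mathbb E\rho^{k+q}\le t^{-q}(CR)^{k+q}.\qquad∎$$
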